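# Tightness of the Triplet LP Relaxation: An Elementary Proof of the Odd-K₅ Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For binary pairwise graphical models, Weller (2016) showed that the LP relaxation over the triplet-consistent polytope is tight for all potentials with given signs iff the signed suspension graph has no odd-K₅ signed minor. The hard direction rests on Guenin's theorem on weakly bipartite graphs, whose short proof by Schrijver rests in turn on Lehman's theorem on minimally nonideal matrices. We prove the full characterization without assuming either theorem. A few lines of averaging and parity show that any two active cycle constraints through a fixed edge can be met exactly by one configuration. Dilworth's theorem and one exchange argument then either extend this to all active constraints or produce the forbidden minor.

## 1 INTRODUCTION

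Finding a most likely (MAP) configuration of a graphical model is NP-hard, and a common response is to solve a linear programming (LP) relaxation. For binary pairwise models, the relaxation LP+TRI asks for consistent distributions on all triplets of variables (Sherali and Adams, 1990). Weller (2016, Theorem 14) determined exactly which sign patterns of the potentials guarantee that it is tight.

That proof is a reduction to a deep theorem of Guenin (2001), which had been conjectured by Seymour (1977). Here we give a short argument for the whole result, including the part supplied by Guenin's theorem.

### 1.1 MAIN RESULTS

We prove Weller's characterization, observing the signs of both singleton and edge potentials, as Theorem 7. The main step is a new proof of the hard direction of Guenin's theorem, stated as Theorem 4; see §4. Apart from elementary facts about polyhedra, the only result used without proof is Dilworth's theorem on chains and antichains.

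### 1.2 APPROACH AND RELATED WORK

The simplest earlier proof of Guenin's theorem that we know is by Schrijver (2002). Like the original, it starts from the theorem of Lehman (1990). This shows that in a minimal counterexample, the smallest odd cycles and the smallest edge sets meeting all odd cycles form two square, regular incidence matrices satisfying an exact matrix identity. Geelen and Guenin (2002) took a longer route through a stronger integer packing theorem, later extended by Abdi and Guenin (2014).

Our argument needs no such matrix structure and no packing. It replaces Lehman's theorem by a single expectation (Lemma 5), and uses Dilworth's theorem to show that this weak information is enough (Lemma 6). To our knowledge, this is new. Table 1 compares the two routes.

| Step | Weller (2016) with Schrijver (2002) | This paper |
|---|---|---|
| From TRI to cycle inequalities | Equivalences between polytopes | A union bound (Lemma 3) |
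| Structure of a minimal counterexample | Lehman's theorem | One expectation (Lemma 5) |
| Separating three paths | Arguments from Lehman's structure | Dilworth's theorem (Lemma 6) |
| Linking the three paths | Arguments from Lehman's structure | One exchange (§4.3) |
| Extracting the minor | Schrijver's lemma | The same, proved in full (Lemma 2) |

Table 1: Ingredients of the earlier proof and of the present one.

Several ingredients are borrowed. Lemma 2 and its proof are due to Schrijver (2002), as is the plan of applying it to three vertex sets obtained by comparing three configurations. The exchange in §4.3 adapts the connectivity arguments of that paper and of Geelen and Guenin (2002). Decomposing a fractional vertex after deleting one coordinate is also the opening step in proofs of Lehman's theorem (see Seymour, 1990). Acyclic systems of paths associated with a fixed edge occur in the packing proofs cited above. The language of missed edges and the fractional point on K₅ used in §5 come from Weller (2016).

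## 2 SIGNED GRAPHS AND MINORS

A *signed graph* $H$ is a finite graph, with loops and parallel edges allowed, in which each edge is *even* or *odd*. A walk or cycle is odd if it uses an odd number of odd edges. To *flip* a set of vertices is to change the sign of every edge with exactly one end in the set. A *signed minor* is obtained by flipping, deleting edges or vertices, and contracting even edges. *Odd-$K_5$* is the complete graph on five vertices with all edges odd.

### 2.1 CONFIGURATIONS AND THE POLYHEDRON Q

A *configuration* is a map $\sigma:V(H)\to\{\pm1\}$. It *misses* an even edge whose ends have different values, and an odd edge whose ends have equal values. Its *miss vector* $m(\sigma)\in\{0,1\}^{E(H)}$ indicates the missed edges, so $m(-\sigma)=m(\sigma)$. Since $\sigma$ changes value an even number of times around a cycle,

$$\text{every configuration misses an odd number of edges of every odd cycle.}\tag{1}$$

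Whenever we flip a set, we also negate all configurations on that set. This preserves miss vectors and odd cycles.

For a vector $y$ indexed by edges, let $y(C)$ be its sum over the edges of a cycle or walk $C$. Define

$$Q(H)=\{y\in\mathbb R_+^{E(H)}:\ y(C)\ge1\text{ for every odd cycle }C\}.$$

These inequalities then hold for odd closed walks too, since each contains an odd cycle. By (1), every miss vector lies in $Q(H)$.

We use two standard facts. A vertex of $Q(H)$ is the unique solution of the constraints that hold there with equality. Every point of $Q(H)$ is coordinatewise at least some convex combination of vertices. We also need the following.

**Theorem 1** (Dilworth, 1950). *A finite partially ordered set whose largest antichain has $k$ elements is a union of $k$ chains.*

### 2.2 FINDING AN ODD-K₅

Schrijver stated the next lemma with one apex vertex and an odd-$K_4$. His proof works equally well with two.

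**Lemma 2** (Schrijver, 2002). *Let $a,z,t_1,t_2,t_3$ be distinct vertices of a signed graph with an odd edge $az$ and even edges $at_i,zt_i$ for $i=1,2,3$. Suppose that some vertices other than $a,z$ are colored $1$, $2$ or $3$, with $t_i$ colored $i$. Suppose also that each pair $t_i,t_j$ is joined by a path $R_{ij}$ whose vertices all have color $i$ or $j$, and on which an edge is odd iff its ends differ in color. Then the graph has an odd-$K_5$ signed minor.*

*Proof.* Take a counterexample with fewest vertices, and delete everything except the seven named edges and the three paths.

No $R_{ij}$ has an even edge. Otherwise contract it: its ends have the same color, and the three paths become walks containing suitable paths, so we get a smaller counterexample.

No vertex lies on just one of the paths. Such a vertex would not be a $t_i$, so it would have degree two, with both neighbors of the same color. Flipping it and giving it that color preserves the hypotheses and creates an even edge, which we could contract as before.

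Thus $R_{ij}$ alternates in color and visits every vertex of colors $i$ and $j$. Its ends have different colors, so the three color classes have a common size $r$. If $r=1$, flipping $\{a,z\}$ gives odd-$K_5$.

If $r\ge2$, let $t'_{i+1}$ be the neighbor of $t_i$ on $R_{i,i+1}$, with indices modulo 3. Then $t'_i\neq t_i$. Hence $t'_i$ and $t'_j$ are interior vertices of $R_{ij}$, and the subpath between them avoids $t_1,t_2,t_3$. At each $t_i$, keep only the edges to $a$, $z$ and $t'_{i+1}$. Flip $\{a,z,t_1,t_2,t_3\}$. Only the three edges $t_it'_{i+1}$ change sign, and they become even. Contracting each $t_i$ into $t'_{i+1}$ gives a smaller counterexample, with $t'_1,t'_2,t'_3$ in place of $t_1,t_2,t_3$. □

## 3 GRAPHICAL MODELS AND THE TRIPLET RELAXATION

A binary pairwise model on a graph $G(V,E)$, with $V=\{1,\dots,n\}$, gives each $x\in\{0,1\}^n$ the score

$$\operatorname{score}(x)=-\sum_{i\in V}\theta_ix_i-\sum_{ij\in E}W_{ij}\,\mathbb 1[x_i\ne x_j].$$

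The *signed suspension graph* $\nabla G(V',E')$ has one further vertex $0$, and an edge $0i$ of weight $W_{0i}=\theta_i$ whenever $\theta_i\neq0$. Edges of positive weight are even and edges of negative weight are odd. Potentials are *valid* for a given signed $\nabla G$ if they have these signs.

Identify $x$ with the configuration given by $\sigma(0)=1$ and $\sigma(i)=(-1)^{x_i}$. Up to negation, every configuration of $\nabla G$ arises in this way. With $c_f=|W_f|$ for $f\in E'$, we have

$$\operatorname{score}(x)=\sum_{f\text{ odd}}c_f-c\cdot m(\sigma).$$

A point $\mu\in\mathrm{TRI}$ gives a distribution to each set of at most three variables, consistently under marginalization. Let $y_f(\mu)$ be the resulting probability that $f\in E'$ is missed. LP+TRI maximizes $\sum_{f\text{ odd}}c_f-c\cdot y(\mu)$. It is *tight* if the optimum is attained at an integral point, that is, if

$$\min_{\mu\in\mathrm{TRI}}c\cdot y(\mu)=\min_\sigma c\cdot m(\sigma).\tag{2}$$

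The left side is always at most the right side.

**Lemma 3.** *If $\mu\in\mathrm{TRI}$, then $y(\mu)\in Q(\nabla G)$.*

*Proof.* Let $v_0,v_1,\dots,v_\ell=v_0$ be an odd cycle, with edges $f_1,\dots,f_\ell$. Let $d_j$ count the odd edges among $f_1,\dots,f_j$, and let $p_j$ be the probability that $\sigma(v_0)\sigma(v_j)\ne(-1)^{d_j}$. Then $p_0=0$ and $p_\ell=1$. A union bound in the distribution on $\{v_0,v_{j-1},v_j\}$ gives $p_j\le p_{j-1}+y_{f_j}(\mu)$. Now sum over $j$. □

## 4 THE VERTICES OF Q

This section gives a new proof of the following.

**Theorem 4** (Guenin, 2001). *If a signed graph $H$ has no odd-$K_5$ signed minor, then every vertex of $Q(H)$ is a miss vector.*

Take a counterexample $H$ with fewest edges, and a vertex $y$ of $Q(H)$ that is not a miss vector.

There are no loops. Indeed, a loop has the same coordinate in $y$ as in every miss vector (1 if odd, 0 if even), so deleting it would leave a counterexample.

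Also, every coordinate of $y$ is positive. If $y_f=0$, flip so that $f$ is even. Odd closed walks of $H$ and $H/f$ correspond by omitting or inserting $f$, so $Q(H/f)$ is the face of $Q(H)$ on which coordinate $f$ vanishes. By minimality, $y$ restricts to the miss vector of a configuration of $H/f$. Giving both ends of $f$ the value of the contracted vertex makes $y$ a miss vector of $H$, a contradiction.

Fix any edge $e=uv$. We use three terms.

- An odd cycle $C$ is *active* if $y(C)=1$.
- An *active path* is a path $C-e$, directed from $u$ to $v$, where $C$ is an active cycle through $e$.
- A configuration is *admissible* if it misses exactly one edge of every active cycle that does not contain $e$.

Since $y$ is a positive vertex, it is the unique solution of the equations of the active cycles. In particular, some active cycle contains $e$. Moreover,

$$\text{every admissible configuration misses an edge of some active path.}\tag{3}$$

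Otherwise, by (1), it would miss exactly one edge of every active cycle, and its miss vector would be $y$.

### 4.1 TWO ACTIVE PATHS

**Lemma 5.** *For any active paths $P,P'$, possibly equal, some admissible configuration misses no edge of either.*

*Proof.* The restriction of $y$ to $H-e$ lies in $Q(H-e)$, whose vertices are miss vectors by minimality. So there is a random configuration $\sigma$, of finite support, that misses each edge $f\ne e$ with probability at most $y_f$. On an active cycle avoiding $e$, it misses at least one edge always, and at most one on average. Hence every configuration in its support is admissible.

Let $M$ be the number of edges missed on $P$ plus the number missed on $P'$. Both $P+e$ and $P'+e$ are odd cycles, so $M$ is even by (1). But

$$\mathbb E M\le y(P)+y(P')=2-2y_e<2.$$

Therefore $M=0$ with positive probability. □

If a vertex $w$ lies on both $P$ and $P'$, then the subpaths $P[u,w]$ and $P'[u,w]$ have the same parity: for $\sigma$ as in Lemma 5, each is odd iff $\sigma(u)\ne\sigma(w)$. Flip the set of vertices on active paths for which this parity is odd. From now on, *every edge of every active path is even, and $e$ is odd.*

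Call a vertex set *good* if some admissible configuration equals $+1$ throughout it, and *bad* otherwise. In unions, we identify paths with their vertex sets. By Lemma 5, negating the configuration if necessary, the union of any two active paths is good. By (3), the union of all active paths is bad.

### 4.2 A MINIMAL BAD UNION

Let $B$ be minimal under inclusion among the bad unions of active paths.

**Lemma 6.** *The set $B$ contains disjoint nonempty sets $A,Z,T_1,T_2,T_3$, with $u\in A$ and $v\in Z$, such that:*

*(i) each of the five sets is spanned by a tree of even edges, and each $T_i$ has an even edge to $A$ and an even edge to $Z$;*

*(ii) each $B\setminus T_i$ is good.*

*Proof.* First, active paths can be *spliced*: if $P,P'$ share a vertex $w$, then $P[u,w]P'[w,v]$ is an active path. Indeed, this walk and $P'[u,w]P[w,v]$ have total $y$-length $2(1-y_e)$. Each contains a $u$–$v$ path of even edges, which forms an odd cycle with $e$ and so has length at least $1-y_e$. Since $y$ is positive, both walks are themselves paths of length $1-y_e$.

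For $w,w'\in B$, write $w\preceq w'$ if some active path inside $B$ visits both, with $w$ no later than $w'$. Splicing shows that this relation is transitive. It is antisymmetric because a splice cannot repeat a vertex. By repeated splicing, every chain lies on one active path inside $B$.

By Theorem 1, there are therefore active paths $P_1,\dots,P_k$ with union $B$, and an antichain $\{s_1,\dots,s_k\}$ with $s_i\in P_i$. Since $B$ is bad, $k\ge3$. No $P_j$ with $j\ne i$ contains $s_i$, because $s_i$ and $s_j$ are incomparable.

For $i=1,2,3$, let $T_i$ be the maximal subpath of $P_i$ that contains $s_i$ and meets none of the other $k-1$ paths. Let $A_i\ni u$ and $Z_i\ni v$ be the parts of $P_i$ before and after $T_i$, and put

$$A=A_1\cup A_2\cup A_3,\qquad Z=Z_1\cup Z_2\cup Z_3.$$

By construction, the $T_i$ are disjoint from each other and from $A\cup Z$. If $w\in A_i\cap Z_j$, then $i\ne j$, and the splice $P_j[u,w]P_i[w,v]$ contains both $s_j$ and $s_i$, which is impossible. So $A\cap Z=\emptyset$, and (i) follows.

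By maximality of $T_i$, the last vertex of $A_i$ lies on some $P_j$ with $j\neq i$. Splicing there extends $A_i$ to an active path inside $B\setminus T_i$. The same holds for $Z_i$, using its first vertex. Thus $B\setminus T_i$ is a union of active paths, and it is good by minimality of $B$. □

### 4.3 AN EXCHANGE, AND THE MINOR

For $i=1,2,3$, choose an admissible $\sigma_i$ that equals $+1$ on $B\setminus T_i$. Flip the set of vertices at which at least two of the $\sigma_i$ equal $-1$. This set avoids $B$, so $B$ remains bad and signs inside $B$ are unchanged. Now the sets

$$U_i=\{w:\sigma_i(w)=-1\}$$

are pairwise disjoint, and $U_i\cap B\subseteq T_i$.

Fix $i\neq j$. The configurations $\sigma_i,\sigma_j$ differ exactly on $U=U_i\cup U_j$. An edge with both ends in $U$ is therefore missed by both or by neither. Call it *free* in the latter case. A free edge is odd iff it joins $U_i$ to $U_j$.

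We claim that a path of free edges joins $U_i\cap B$ to $U_j\cap B$. Let $K\subseteq U$ be the set of vertices reachable from $U_i\cap B$ along free edges. Negate both $\sigma_i$ and $\sigma_j$ on $K$, obtaining $\rho_i$ and $\rho_j$. Then, coordinatewise,

$$m(\rho_i)+m(\rho_j)\le m(\sigma_i)+m(\sigma_j).\tag{4}$$

To check (4), we need only consider an edge with exactly one end in $K$. If its other end is outside $U$, both sides equal 1. If its other end is in $U$, the edge is not free, so the right side equals 2.

On any active cycle avoiding $e$, the right side of (4) sums to 2, while each of $\rho_i,\rho_j$ misses at least one edge by (1). So $\rho_i$ is admissible. Since $B$ is bad, $\rho_i$ equals $-1$ somewhere in $B$. But $\rho_i$ equals $-1$ exactly on $(U_i\setminus K)\cup(U_j\cap K)$, and $U_i\cap B\subseteq K$. Hence $K$ meets $U_j\cap B$, which proves the claim.

For each pair $\{i,j\}$, let $R_{ij}$ be a shortest path as in the claim. It runs from $T_i$ to $T_j$, and its interior avoids $B$. Contract the five trees of Lemma 6(i) to vertices $a,z,t_1,t_2,t_3$, so that $e$ becomes an odd edge $az$. Give color $i$ to $t_i$ and to the vertices of $U_i\setminus B$. The hypotheses of Lemma 2 now hold, so $H$ has an odd-$K_5$ signed minor. This contradiction proves Theorem 4. □

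## 5 TIGHTNESS OF LP+TRI

**Theorem 7** (Weller, 2016, Theorem 14). *Fix a signed suspension graph $\nabla G$. Then LP+TRI is tight for every valid choice of singleton and edge potentials iff $\nabla G$ has no odd-$K_5$ signed minor.*

*Proof.* For sufficiency, let $\mu\in\mathrm{TRI}$. By Lemma 3 and Theorem 4, $y(\mu)$ is coordinatewise at least a convex combination of miss vectors. Since $c\ge0$, one of these satisfies $c\cdot m(\sigma)\le c\cdot y(\mu)$. This gives (2).

For necessity, suppose that $\nabla G$ has an odd-$K_5$ signed minor. All flips may be performed before the contractions. So after some flip, $\nabla G$ contains five disjoint trees of even edges, together with ten odd edges, called *links*, one between each pair of trees. Let $\tau$ be $-1$ on the flipped set and $+1$ elsewhere, and return to the original signs.

Let $b(w)\in\{1,\dots,5\}$ be the index of the tree containing $w$, with $b(w)=1$ if there is none. For $\xi\in\{\pm1\}^5$, put $\sigma_\xi(w)=\tau(w)\xi_{b(w)}$. This configuration misses no tree edge, and it misses the link between trees $p$ and $q$ iff $\xi_p=\xi_q$.

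Choose valid potentials with $c_f=4$ on tree edges, $c_f=1$ on links, and $c_f=1/(2|E'|)$ on all other edges. A configuration that misses no tree edge agrees on the trees with some $\sigma_\xi$. It then misses at least four links, since any five signs include at least four equal pairs. So the right side of (2) is at least 4.

For $J\subseteq\{1,\dots,5\}$ with $|J|\le4$, define a distribution $\nu_J$ on $\{\pm1\}^J$ as follows. Take four indices including those of $J$, assign two of them $+1$ and two of them $-1$ uniformly at random, and restrict to $J$. By symmetry, the choice of the four indices does not matter, so the $\nu_J$ are consistent under marginalization. Two distinct indices receive equal signs with probability $1/3$.

For each set $I$ of at most three variables, draw $\xi$ from $\nu_{b(I\cup\{0\})}$ and set $x_i=\mathbb 1[\sigma_\xi(i)\ne\sigma_\xi(0)]$ for $i\in I$. This uses only the coordinates of $\xi$ that were drawn, and it defines a point $\mu\in\mathrm{TRI}$. Tree edges are missed with probability 0 and links with probability $1/3$, so

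$$c\cdot y(\mu)\le\frac{10}{3}+\frac12<4.$$

Hence (2) fails. □

**Corollary.** The proof of sufficiency used only that $y(\mu)\in Q(\nabla G)$. So when there is no odd-$K_5$ signed minor, nonnegativity and the odd cycle inequalities already give the exact MAP value. This recovers Theorem 16 of Weller (2016).

## 6 DISCUSSION, FUTURE WORK

The proof shows where the five vertices of the obstruction come from. Two are the ends of the deleted edge. Parity ensures that any two active paths between them can be satisfied together, so a failure needs at least three paths, and these supply the other three vertices. Those three must be pairwise linked, since otherwise an exchange would repair the failure.

Our argument concerns the vertices of $Q$, which is all that tightness requires. It does not give the half-integral dual solutions obtained by Geelen and Guenin (2002). Lemma 5 uses nothing about graphs beyond the parity property (1), so it would be interesting to know whether the method also simplifies other cases of Seymour's conjecture on ideal binary clutters, such as the odd $st$-joins treated by Abdi and Guenin (2014).
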